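# DIFFERENTIABILITY OF SOLUTION MAPS AND GAP FUNCTIONS FOR GRADIENT CONSTRAINTS WITH REGULAR DATA IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational and quasi-variational inequalities (QVIs) for the Dirichlet Laplacian on a smooth bounded domain in $\mathbb R^n$, $n\ge2$, under a pointwise constraint $s(\nabla v)\le\gamma$ with a uniformly convex $C^2$ function $s$. We prove that the solution map is Hadamard directionally differentiable from $H^{-1}\times C^1$ to $H_0^1$ at every Lipschitz load and every positive $C^{1,1}$ bound $\gamma$. Neither strict complementarity nor regularity of the free boundary is assumed. The main step is a polyhedricity property of the linearized constraint, obtained by isotonic regression along characteristics. As an application, we treat QVIs with Lipschitz load whose bound depends smoothly on the unknown, is uniformly positive, and stays bounded in $C^{1,1}$. Their regularized gap function with parameter one has a locally Lipschitz derivative and is twice directionally differentiable. For weak coupling, their solution is directionally differentiable in the load.

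**Key Words:** Quasi-variational inequalities, gradient constraints, regularized gap function, Hadamard directional differentiability, polyhedricity, critical cone, isotonic regression.

## 1 Introduction

The subject of this paper is the quasi-variational inequality (QVI) with a gradient constraint. Let $\Omega\subset\mathbb R^n$, and equip $V:=H_0^1(\Omega)$ with the norm $\|v\|:=\|\nabla v\|_{L^2}$. For $s:\mathbb R^n\to\mathbb R$ and a positive function $\gamma\in C(\overline\Omega)$, put
$$K(\gamma):=\{v\in V\mid s(\nabla v)\le\gamma\ \text{ a.e. in }\Omega\}.$$
Given a load $f\in V^*$ and a mapping $\Gamma$ which assigns a bound to $u$, let $F(u):=-\Delta u-f$ and $S(u):=K(\Gamma(u))$. The QVI asks for $u\in S(u)$ with
$$\langle F(u),v-u\rangle\ge0\qquad\forall v\in S(u).\tag{1}$$
Freezing the bound gives a variational inequality (VI), which is equivalent to
$$\min_v\ J_f(v):=\tfrac12\|v\|^2-\langle f,v\rangle\quad\text{s.t.}\quad v\in K(\gamma).\tag{2}$$
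We denote the unique solution of (2) by $y(f,\gamma)$ and its optimal value by $m(f,\gamma)$. The following assumption is in force in all sections.

**Assumption 1.1** *(a) $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary.*

*(b) $s\in C^2(\mathbb R^n)$ satisfies $s(0)=0$ and $\theta I\le\nabla^2s\le\Theta I$ for some $0<\theta\le\Theta$.*

The choice $s(p)=|p|^2$ gives the constraint $|\nabla v|\le\sqrt\gamma$ of elastic-plastic torsion. Solution-dependent bounds of this type occur in models of superconductors and sandpiles, see the survey [21].

The regularized gap function of Fukushima [10] turns a VI into a smooth optimization problem. For QVIs, Dietrich [8] obtained smoothness when $S(u)$ is a translate of a fixed set. In finite dimensions, Harms, Kanzow, and Stein [13] extended this to affine images of a fixed set. They also showed that, in general, the gap function has kinks caused by nonunique multipliers. Their work suggests asking how smooth the gap function is for the main class of applications that does not come with a moving set description, namely (1). At second order, this leads to the question whether the solution of (2) can be differentiated with respect to the data.

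For obstacle constraints, the corresponding question was answered by Mignot [18] and Haraux [12]. The feasible set is then polyhedric, which means that the feasible critical directions are dense in the critical cone. The differentiability results for QVIs in [1, 24] build on this property and concern translated sets. Christof and Wachsmuth [7] characterize directional differentiability by second-order epi-differentiability, and they verify this condition for static elastoplasticity, where the constraint acts pointwise on a variable in $L^2$. A constraint on $\nabla v$ causes two difficulties: it is curved, and a gradient cannot be truncated pointwise. Such constraints are discussed in the context of optimal control in [15]. However, we know of no published result giving directional differentiability for (2) at general smooth data. With respect to $\gamma$, the general estimate in [21, Theorem 2] has Hölder exponent $1/2$, and the contraction arguments in [14, 21] use bounds of a special product form.

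Our main result, Theorem 5.2, is a counterpart of the Mignot–Haraux theorem for (2) in every dimension. If $f$ is Lipschitz and $\gamma$ is positive and $C^{1,1}$, then $y$ is Hadamard directionally differentiable at $(f,\gamma)$ with respect to both arguments. The derivative solves a quadratic problem on a translate of the critical cone. The new ingredient is Theorem 4.3, in which isotonic regression along the characteristics of the constraint takes over the role of truncation. Approximation by Lipschitz critical directions cannot replace this step, since for $n=3$ even the continuous ones may fail to be dense (Example 4.4).

Sections 2 and 3 provide auxiliary regularity and stability estimates. Section 4 proves the density theorem, and Section 5 the main result. Section 6 applies it to the QVI and its gap function, and Section 7 comments on the assumptions.

We write $t^\pm:=\max\{\pm t,0\}$, and $\|\cdot\|_*$ is the norm of $V^*$. Integrals without a domain are over $\Omega$, and relations between measurable functions hold almost everywhere. For $L\ge1$ let
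$$\mathcal D_L:=\{(f,\gamma)\mid \|f\|_{W^{1,\infty}}\le L,\ \|\gamma\|_{W^{2,\infty}}\le L,\ \gamma\ge1/L\}.$$
Data are called *regular* if they belong to some $\mathcal D_L$. Constants $C$ depend only on $\Omega$, $s$, and $L$. Standard elliptic estimates [11] are used without comment.

## 2 Preliminaries on Gradient Constraints

Since $0\in K(\gamma)$ and projections are nonexpansive, arbitrary loads satisfy
$$\|y(f,\gamma)\|\le\|f\|_*,\qquad\|y(\tilde f,\gamma)-y(f,\gamma)\|\le\|\tilde f-f\|_*.\tag{3}$$
Convexity and $s(0)=0$ give
$$\nabla s(p)\cdot p\ge s(p),\qquad s(p/\tau)\le s(p)/\tau\quad(\tau\ge1).\tag{4}$$
In Sections 2–5 we fix $(f,\gamma)\in\mathcal D_L$, extend $\gamma$ to $W^{2,\infty}(\mathbb R^n)$ with controlled norm, and abbreviate
$$y:=y(f,\gamma),\qquad b:=\nabla s(\nabla y),\qquad\sigma:=\gamma-s(\nabla y)\ge0,\qquad\mu:=f+\Delta y.$$
The set $K(\gamma)$ is bounded in $W^{1,\infty}$, and $\langle\mu,v-y\rangle\le0$ for all $v\in K(\gamma)$. "By symmetry" refers to replacing $(s,f,y)$ by $(s(-\,\cdot),-f,-y)$.

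### 2.1 Bounds on Second Derivatives

For gradient constraints, $W^{2,p}$ regularity goes back to [5, 16]. Bounds in $W^{2,\infty}$ are given in [6, 22] for problems that are equivalent to obstacle problems. This equivalence is not available for our data, so we include proofs.

**Lemma 2.1** *There are a neighborhood $\Omega'$ of $\overline\Omega$ and a function $\psi$ with $\|\psi\|_{W^{2,\infty}(\Omega')}\le C$ such that $\psi=0$ on $\partial\Omega$, $s(\nabla\psi)\le\gamma$ on $\Omega'\setminus\Omega$, and $v\le\psi$ in $\Omega$ for all $v\in K(\gamma)$.*

**Proof.** Let $\delta$ be the signed distance to $\partial\Omega$, positive in $\Omega$. Choose $\delta_0>0$ such that $\delta$ is smooth and $\gamma\ge1/(2L)$ on $\{|\delta|\le\delta_0\}$. On this set let $\kappa$ be the positive root of $s(\kappa\nabla\delta)=\gamma$, and put $\beta:=\nabla s(\kappa\nabla\delta)$. By (4), $\beta\cdot\nabla\delta\ge\gamma/\kappa\ge1/C$. The implicit function theorem therefore bounds $\kappa$ in $W^{2,\infty}$.

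Let $\psi:=\kappa\delta+A\delta^2$, with $A$ so large that $\beta\cdot(\nabla\kappa+2A\nabla\delta)\ge1$. Then
$$s(\nabla\psi)-\gamma=\delta\,\beta\cdot(\nabla\kappa+2A\nabla\delta)+O(\delta^2)$$
with a nonnegative remainder. This expression is positive for $0<\delta\le\delta_0$ and nonpositive for small $\delta\le0$. We also take $A$ so large that $\psi\ge R:=\sup_{v\in K(\gamma)}\|v\|_\infty$ on $\{\delta_0/2\le\delta\le\delta_0\}$. In this layer we interpolate between $\psi$ and the constant $R$, and we set $\psi:=R$ further inside.

If $v\in K(\gamma)$ and $v-\psi$ had a positive maximum at $x$, then $0<\delta(x)<\delta_0/2$. Moreover, $\nabla\psi(x)$ would lie in Clarke's generalized gradient of $v$ at $x$, which is contained in the convex set $\{s\le\gamma(x)\}$. This is a contradiction. □

**Lemma 2.2** *We have $\|\Delta y\|_\infty\le C$. In particular, $y\in W^{2,p}(\Omega)$ for all $p<\infty$.*

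**Proof.** We adapt the approximation method of [5]. By symmetry, Lemma 2.1 also gives a lower barrier $\psi_-$, and $\psi_-\le0\le\psi$ in $\Omega$. Choose $N\ge0$ with $N\gamma\ge\Delta\gamma$, and put
$$M:=1+\|f\|_\infty+N\|y\|_\infty+\|\Delta\psi\|_\infty+\|\Delta\psi_-\|_\infty.$$
Let $v_\varepsilon\in V$ solve the monotone equation
$$-\Delta v_\varepsilon+Nv_\varepsilon=\max\{-M,\min\{M,(y-v_\varepsilon)/\varepsilon\}\}.$$
The maximum principle gives $|v_\varepsilon|\le\|y\|_\infty$ and $\psi_--\varepsilon M\le v_\varepsilon\le\psi+\varepsilon M$. Hence $|\Delta v_\varepsilon|\le2M$. As $\varepsilon\searrow0$, a subsequence converges in $C^1(\overline\Omega)$ to some $v$ with $\psi_-\le v\le\psi$. On $\partial\Omega$, the vector $\nabla v$ lies on the segment between $\nabla\psi_-$ and $\nabla\psi$, so $s(\nabla v)\le\gamma$ there.

We have $v_\varepsilon\in W^{3,p}_{\rm loc}$ and $\nabla\Delta v_\varepsilon=N\nabla v_\varepsilon+c_\varepsilon(\nabla v_\varepsilon-\nabla y)$ with a function $c_\varepsilon\ge0$. Where $s(\nabla v_\varepsilon)>\gamma$, convexity and (4) yield
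$$\Delta\big(s(\nabla v_\varepsilon)-\gamma\big)\ge\nabla s(\nabla v_\varepsilon)\cdot\nabla\Delta v_\varepsilon-\Delta\gamma\ge N\gamma-\Delta\gamma\ge0.$$
Thus $(s(\nabla v_\varepsilon)-\gamma)^+$ attains its maximum on $\partial\Omega$, and in the limit $v\in K(\gamma)$.

Finally, $(-\Delta v_\varepsilon-f)(v_\varepsilon-y)$ is nonpositive where $|v_\varepsilon-y|\ge\varepsilon M$ and at most $2\varepsilon M^2$ elsewhere. Hence $\langle-\Delta v-f,v-y\rangle\le0$. Together with the VI for $y$, this gives $v=y$. □

We shall use the following implication for Lipschitz functions $z\in V$:
$$b\cdot\nabla z\le M\sigma\ \text{ for some }M>0\quad\Longrightarrow\quad\int\mu z\le0.\tag{5}$$
Indeed, for $0<t\le1/M$ we have $s(\nabla y+t\nabla z)\le(1+ct^2)\gamma$ with $c$ independent of $t$. By (4), $(y+tz)/(1+ct^2)\in K(\gamma)$. Inserting this into the VI and letting $t\searrow0$ proves (5).

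**Proposition 2.3** *We have $\|y\|_{W^{2,\infty}}\le C$.*

**Proof.** *Step 1: $|\nabla^2y|\le C$ on $E:=\{\mu\ne0\}$.* We use a weak form of the decrease of second derivatives along characteristics, cf. [22]. Extend $y$ by $\psi$ to a Lipschitz function $\bar y$ on $\Omega'$. For a unit vector $e$, small $h>0$, and $x\in\overline\Omega$, define
$$D_e(x):=\frac3{h^2}\int_{-1}^1\big(\bar y(x+\tau he)-y(x)\big)\,d\tau.$$
Since $\int_{-1}^1\tau\,d\tau=0$, the Cauchy–Schwarz inequality gives
$$D_e(x)^2\le\frac{18}{h^2}\int_{-1}^1|p_\tau|^2d\tau,\qquad p_\tau:=\nabla\bar y(x+\tau he)-\nabla y(x).$$
By feasibility and uniform convexity,
$$\gamma(x+\tau he)\ge\gamma(x)-\sigma(x)+b(x)\cdot p_\tau+\tfrac\theta2|p_\tau|^2.$$
Integration in $\tau$ yields, with $C_0$ independent of $e$ and $h$,
$$b\cdot\nabla D_e\le C_0-\tfrac\theta{12}D_e^2+6h^{-2}\sigma.$$
Complete $e=e_1$ to an orthonormal basis and put $\mu_h:=f+\sum_iD_{e_i}$. Choose $C_1\ge\|\nabla^2\psi\|_\infty$ with $\frac\theta{12}C_1^2\ge nC_0+\|b\cdot\nabla f\|_\infty$. On $\{D_e>C_1\}$, both $b\cdot\nabla D_e$ and $b\cdot\nabla\mu_h$ are at most $6nh^{-2}\sigma$. On $\partial\Omega$ we have $D_e\le C_1$, because $\bar y\le\psi$ with equality on $\partial\Omega$. Therefore (5) applies to
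$$z_h:=\mu_h^+\,(D_e-C_1)^+$$
and gives $\int\mu z_h\le0$.

The function $D_e$ is the convolution of the distribution $\partial_{ee}\bar y$ with a probability measure on $[-h,h]e$. This distribution is the sum of an $L^4$ function and a measure on $\partial\Omega$. The measure is nonpositive, since $\psi-\bar y$ is nonnegative in $\Omega$ and zero outside. Hence $D_e^+$ is bounded in $L^4(\Omega)$, and $D_e\to\partial_{ee}y$ in $L^4_{\rm loc}(\Omega)$ as $h\searrow0$. The same holds for each $e_i$. Thus $z_h$ is bounded in $L^2(\Omega)$ and converges in $L^2_{\rm loc}(\Omega)$, and we obtain
$$\int(\mu^+)^2(\partial_{ee}y-C_1)^+\le0.$$
It follows that $\nabla^2y\le CI$ on $\{\mu>0\}$. By symmetry, $\nabla^2y\ge-CI$ on $\{\mu<0\}$. Since the trace is bounded, Step 1 is complete.

*Step 2: the bound extends to $\Omega$.* Results of this type are due to [2, 9]. We give a proof modelled on the Cotlar inequality in [20]. Let $T:=\nabla^2\Delta^{-1}$, with Dirichlet conditions. Then $\nabla^2y=T\mu-Tf$, and $|Tf|\le C$ by the Schauder estimates. So $|T\mu|\le C$ on $E$, and we may assume $|E|>0$.

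The operator $T$ is bounded on $L^2$. By the Green function estimates [17], its kernel satisfies $|k(x,x')|\le C|x-x'|^{-n}$ and $|\nabla_xk(x,x')|\le C|x-x'|^{-n-1}$. Fix $x\in\Omega$, write $B_r:=B_r(x)\cap\Omega$, and put
$$T_r:=\int_{\Omega\setminus B_{2r}}k(x,x')\mu(x')\,dx'.$$
On $B_r$, the function $T(\mu1_{\Omega\setminus B_{2r}})$ differs from $T_r$ by at most $C$. Applying the $L^2$ bound to $\mu1_{B_{2r}}$, we get for every $A\subseteq B_r$ of positive measure
$$\Big|T_r-\frac1{|A|}\int_AT\mu\Big|\le C+C\Big(\frac{|E\cap B_{2r}|}{|A|}\Big)^{1/2}.\tag{6}$$
Let $r<\operatorname{dist}(x,\partial\Omega)$, $r_j:=2^jr$, and $\rho_j:=r_j^{-n}|E\cap B_{r_j}|\le C$. There is a first index $l\ge0$ with $\rho_l>0$ and $\rho_{l+1}\le2\rho_l$. Using (6) at radius $r_l$ with $A=E\cap B_{r_l}$ gives $|T_{r_l}|\le C$. For $j<l$ we have $\rho_j\le\rho_{j+1}/2$, and hence
$$|T_r-T_{r_l}|\le C\sum_{j\le l+1}\rho_j\le C.$$
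Now (6) with $A=B_r$ bounds the mean of $T\mu$ over $B_r$. Lebesgue's differentiation theorem finishes the proof. □

### 2.2 The Linearized Constraint and the Multiplier

By Proposition 2.3, $b$ and $\sigma$ are Lipschitz. Put $\sigma_0:=1/(2L)$ and $O:=\{x\in\Omega\mid\sigma(x)<\sigma_0\}$. From (4) we obtain
$$b\cdot\nabla y\ge\gamma-\sigma\ge\sigma_0\quad\text{on }\overline O.\tag{7}$$
The next lemma plays the part that the linear independence constraint qualification has in [13].

**Lemma 2.4** *There is a linear operator $W:H^1(\Omega)\to V$ with $\|Wh\|\le C\|h\|_{H^1}$ and $b\cdot\nabla Wh=h$ on $O$. For Lipschitz $h$, it also satisfies $\|Wh\|_{L^1}\le C\|h\|_{L^1}$ and $\|Wh\|_{W^{1,\infty}}\le C\|h\|_{W^{1,\infty}}$.*

**Proof.** Let $\omega:=\max\{b\cdot\nabla y,\sigma_0\}$, and let $\Phi_r$ be the flow of a bounded Lipschitz extension of $b/\omega$ to $\mathbb R^n$. For Lipschitz $h$, let $\hat h$ be Stein's extension of $h/\omega$. This extension is bounded on $L^1$, $H^1$, and $W^{1,\infty}$ [23, Chapter VI]. Define
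$$Wh(x):=\int_0^{y(x)}\hat h(\Phi_{-r}(x))\,dr.$$
This function is Lipschitz and vanishes on $\partial\Omega$. With $R:=\|y\|_\infty$ we have
$$|Wh|\le\int_{-R}^R|\hat h|\circ\Phi_r\,dr,\qquad|\nabla Wh|\le C|\hat h|+C\int_{-R}^R|\nabla\hat h|\circ\Phi_r\,dr.$$
The maps $\Phi_r$, $|r|\le R$, are uniformly bi-Lipschitz, so the three bounds follow.

For $x\in O$ and small $\tau$, (7) gives $y(\Phi_\tau(x))=y(x)+\tau$. Hence
$$Wh(\Phi_\tau(x))=\int_{-\tau}^{y(x)}\hat h(\Phi_{-r}(x))\,dr.$$
Differentiation at $\tau=0$ shows $b\cdot\nabla Wh=h$ on $O$. We extend $W$ to $H^1(\Omega)$ by density. □

Define $\Pi h:=(b\cdot\nabla Wh-h)/\sigma$ outside $O$ and $\Pi h:=0$ on $O$. Then $\Pi$ is bounded from $H^1$ to $L^2$ and from $W^{1,\infty}$ to $L^\infty$, and
$$b\cdot\nabla Wh=h+\sigma\,\Pi h\quad\text{in }\Omega.\tag{8}$$

For the torsion problem, a unique bounded multiplier was found by Brezis [4]. See [3, 21] for nonconstant bounds.

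**Proposition 2.5** *There is exactly one $\lambda\in L^2(\Omega)$ with*
$$\lambda\ge0,\qquad\lambda\sigma=0,\qquad\int\lambda\,b\cdot\nabla v=\int\mu v\quad\forall v\in V.\tag{9}$$
*It satisfies $\|\lambda\|_\infty\le C$ and $\int\lambda h=\int\mu\,Wh$ for all $h\in H^1(\Omega)$.*

**Proof.** By (8), any solution of (9) satisfies the last identity, which proves uniqueness. Conversely, by the $L^1$ bound for $W$, this identity for Lipschitz $h$ defines a function $\lambda$ with $\|\lambda\|_\infty\le C$. The hypothesis of (5) only needs to be checked on $O$. Applying (5) to $-Wh$ with Lipschitz $h\ge0$ gives $\lambda\ge0$. Applying it to $W\sigma$ gives $\lambda\sigma=0$. Applying it to $\pm(v-W(b\cdot\nabla v))$ with $v\in C_c^\infty(\Omega)$ gives the equation in (9), which extends to $V$ by density. □

## 3 Lipschitz Properties of the Solution Map

We introduce the convex cones
$$\mathcal R:=\{z\in V\mid b\cdot\nabla z\le\sigma\eta\text{ for some }\eta\in L^2(\Omega)\},\qquad\mathcal R_0:=\{z\in\mathcal R\mid\lambda\,b\cdot\nabla z=0\}.$$
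Let $t>0$ and $(\tilde f,\tilde\gamma)=(f+t\dot f,\gamma+t\dot\gamma)\in\mathcal D_L$. Quantities belonging to these data carry a tilde. We put $e:=(\tilde y-y)/t$ and
$$r_t(p):=\frac{s(\nabla y+tp)-s(\nabla y)-t\,b\cdot p}{t^2},\qquad q_t(w):=\tfrac12\|w\|^2+\int\lambda\,r_t(\nabla w)-\langle\dot f,w\rangle.$$
Note that $0\le r_t(p)\le\frac\Theta2|p|^2$. In the following comparison, $y+tw$ need not be feasible.

**Lemma 3.1** *We have*
$$m(\tilde f,\tilde\gamma)=m(f,\gamma)-t\langle\dot f,y\rangle-t\int\lambda\dot\gamma+t^2q_t(e)+\int\lambda\tilde\sigma.\tag{10}$$
*Moreover, let $z\in\mathcal R_0$ with $b\cdot\nabla z\le\sigma\eta$, $\eta\in L^2(\Omega)$, and put $w:=W\dot\gamma+z$. Then*
$$q_t(e)+\tfrac12\|e-w\|^2+\frac1{t^2}\int\lambda\tilde\sigma\le q_t(w)+\int(\tilde\lambda-\lambda)\Big(r_t(\nabla w)+\tfrac14\sigma(\eta+\Pi\dot\gamma)^2\Big).\tag{11}$$

**Proof.** Let $\mathcal L(v,\nu):=J_{\tilde f}(v)+\int\nu\,(s(\nabla v)-\tilde\gamma)$. By (9),
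$$\mathcal L(y+tv,\lambda)=\mathcal L(y,\lambda)+t^2q_t(v)\qquad\forall v\in V.$$
Since $m(\tilde f,\tilde\gamma)=\mathcal L(\tilde y,\lambda)+\int\lambda\tilde\sigma$, this proves (10).

The function $\mathcal L(\cdot,\tilde\lambda)$ is strongly convex with modulus one. By (9) for the perturbed data, it is minimized on $V$ at $\tilde y$, with value $m(\tilde f,\tilde\gamma)$. Therefore, with $\zeta:=b\cdot\nabla w-\dot\gamma$,
$$m(\tilde f,\tilde\gamma)+\tfrac{t^2}2\|e-w\|^2\le\mathcal L(y+tw,\lambda)+\int(\tilde\lambda-\lambda)\big(t\zeta-\sigma+t^2r_t(\nabla w)\big).$$
By (8), $\lambda\zeta=0$ and $\zeta\le\sigma\bar\eta$ for $\bar\eta:=\eta+\Pi\dot\gamma$. As $\lambda\sigma=0$, we get
$$(\tilde\lambda-\lambda)(t\zeta-\sigma)\le\tilde\lambda\sigma(t\bar\eta-1)\le\tfrac{t^2}4(\tilde\lambda-\lambda)\sigma\bar\eta^2.$$
Subtracting $\mathcal L(y,\lambda)$ and dividing by $t^2$ gives (11). □

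**Proposition 3.2** *(a) There is a constant $C_L$, depending only on $\Omega,s,L$, such that for $(\tilde f,\tilde\gamma)\in\mathcal D_L$ and $d:=\|\tilde f-f\|_*+\|\tilde\gamma-\gamma\|_{H^1}$,*
$$\|\tilde y-y\|+\|\tilde\lambda-\lambda\|_{(H^1)^*}\le C_Ld,\qquad\int\lambda\tilde\sigma\le C_Ld^2.$$
*(b) There is $\varepsilon_0>0$, depending only on $\Omega,s,L$, such that $\|y(f,\gamma+h)-y\|\le C\|h\|_{W^{1,\infty}}$ whenever $\|h\|_{W^{1,\infty}}\le\varepsilon_0$.*

**Proof.** (a) Take $t=1$, $z=0$, and $\eta=0$ in (11). The right-hand side is at most $Cd^2$, and $q_1(e)\ge\frac12\|e\|^2-d\|e\|$. This gives the estimates for $\tilde y-y$ and $\lambda\tilde\sigma$. For $h\in H^1(\Omega)$, (8) and complementarity yield
$$\int(\tilde\lambda-\lambda)h=\int(\tilde\lambda\tilde b-\lambda b)\cdot\nabla Wh-\int\tilde\lambda(\tilde b-b)\cdot\nabla Wh-\int\tilde\lambda(\sigma-\tilde\sigma)\Pi h.$$
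By (9) and the estimate for $\tilde y-y$, each term is bounded by $Cd\|h\|_{H^1}$.

(b) Let $\varepsilon:=\|h\|_{W^{1,\infty}}$ be so small that $|\Pi h|\le1$ and $\gamma+h\ge\sigma_0$. By (8), $s(\nabla y+\nabla Wh)\le\gamma+h+C\varepsilon^2$. Hence $(y+Wh)/(1+C\varepsilon^2)\in K(\gamma+h)$ for a suitable $C$. For $\hat y:=y(f,\gamma+h)$, Proposition 2.5 then gives
$$J_f(\hat y)\le J_f(y)-\int\lambda h+C\varepsilon^2.$$
On the other hand, (9) and strong convexity give
$$J_f(\hat y)\ge J_f(\hat y)+\int\lambda\big(s(\nabla\hat y)-\gamma-h\big)\ge J_f(y)-\int\lambda h+\tfrac12\|\hat y-y\|^2.$$
The two inequalities prove the claim. □

## 4 Polyhedricity of the Linearized Constraint

Inequality (11) admits test directions from $\mathcal R_0$. Limits of difference quotients, however, are only known to lie in a translate of
$$\mathcal K:=\{z\in\operatorname{cl}\mathcal R\mid\lambda\,b\cdot\nabla z=0\}.$$
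This section shows that $\mathcal R_0$ is dense in $\mathcal K$. Given $w\in\mathcal K$ and a nearby $v\in\mathcal R$, we construct a function which, along the flow of $b$, increases only where $v$ increases and decreases only where $w$ decreases. Integrating $(b\cdot\nabla v)^+-(b\cdot\nabla w)^-$ would achieve this, but would lose control of the derivatives across the flow. Isotonic regression retains this control because it is nonexpansive in $L^2$.

**Lemma 4.1** *Let $I=[c,c']$. There is a mapping $N:H^1(I)\to H^1(I)$ such that*
$$N\varphi(c)=0,\qquad N\varphi(c')=(\varphi(c')-\varphi(c))^+,\qquad0\le(N\varphi)'\le(\varphi')^+,\tag{12}$$
*and, with $\delta:=\varphi_1-\varphi_2$,*
$$\|N\varphi_1-N\varphi_2\|_{L^2(I)}\le\|\delta\|_{L^2(I)}+|I|^{1/2}\big(|\delta(c)|+|\delta(c')|\big).\tag{13}$$

**Proof.** Put $h:=(\varphi(c')-\varphi(c))^+$ and $\hat\varphi:=\min\{(\varphi-\varphi(c))^+,h\}$. Let $N\varphi$ be the $L^2(I)$ projection of $\hat\varphi$ onto the cone of nondecreasing functions. Since $|\hat\varphi_1-\hat\varphi_2|\le|\delta|+|\delta(c)|+|\delta(c')|$, we obtain (13).

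Let $G$ be a primitive of $\hat\varphi$, and let $G_*$ be its greatest convex minorant on $I$. The classical formula for isotonic regression states that $N\varphi=G_*'$, see, e.g., [19, Section 3]. The function $G_*$ is affine on each component of $\{G_*<G\}$. At interior contact points it is differentiable with derivative $\hat\varphi$. Thus $N\varphi$ is continuous.

Let $c<r_1<r_2<c'$. If $[r_1,r_2]$ contains no contact point, then $N\varphi$ is constant there. Otherwise, let $r_1'$ and $r_2'$ be its first and last contact points. Then
$$0\le N\varphi(r_2)-N\varphi(r_1)=\hat\varphi(r_2')-\hat\varphi(r_1')\le\int_{r_1}^{r_2}(\varphi')^+.$$
This proves $N\varphi\in H^1(I)$ and the last part of (12).

Finally, $N\varphi(c)$ is the infimum of the means of $\hat\varphi$ over the intervals $[c,r]$, and $N\varphi(c')$ is the supremum of its means over the intervals $[r,c']$. These values are $0$ and $h$, because $0=\hat\varphi(c)\le\hat\varphi\le\hat\varphi(c')=h$. □

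Next, let $D\subset\mathbb R^{n-1}$ be a ball, let $Q:=(0,1)\times D$ with coordinates $(r,\xi)$, and put $H:=\{v\in H^1(Q)\mid v(0,\cdot)=0\}$.

**Lemma 4.2** *Let $v_k\to w$ in $H$. Then there are indices $k_j$ and functions $z_j\in H$ such that $z_j\rightharpoonup w$ in $H$ and*
$$-(\partial_rw)^-\le\partial_rz_j\le(\partial_rv_{k_j})^+.\tag{14}$$

**Proof.** After passing to a subsequence, $v_k(c,\cdot)\to w(c,\cdot)$ in $H^1(D)$ for almost every $c$. Fix $j\in\mathbb N$ and put $c_0:=0$. For $i=1,\dots,j$, choose such a level $c_i$ in $(\frac{2i-1}{2j},\frac{2i}{2j})$ at which $\|\nabla_\xi w(c,\cdot)\|_{L^2(D)}^2$ does not exceed its mean over this interval. Then
$$\frac1j\sum_{i=0}^j\|\nabla_\xi w(c_i,\cdot)\|_{L^2(D)}^2\le2\|\nabla w\|_{L^2(Q)}^2.\tag{15}$$
The intervals $I_i:=[c_{i-1},c_i]$ and $[c_j,1]$ have length at most $2/j$.

Let $N_i$ be the mapping of Lemma 4.1 on $I_i$, applied for almost every fixed $\xi$. Starting from $z^k(0,\cdot):=0$, define successively
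$$z^k:=z^k(c_{i-1},\cdot)+N_iv_k-N_i(-w)\quad\text{on }I_i\times D,$$
and continue $z^k$ constantly in $r$ on $[c_j,1]$. By (12), $z^k$ is absolutely continuous in $r$, with
$$-(\partial_rw)^-\le\partial_rz^k\le(\partial_rv_k)^+.$$
Its increment over $I_i$ is
$$\big(v_k(c_i,\cdot)-v_k(c_{i-1},\cdot)\big)^+-\big(w(c_i,\cdot)-w(c_{i-1},\cdot)\big)^-.$$
Taking the positive part is continuous in $H^1(D)$. Hence
$$z^k(c_i,\cdot)\to w(c_i,\cdot)\quad\text{in }H^1(D)\text{ as }k\to\infty,\qquad i=0,\dots,j.\tag{16}$$

For $v=v_k$ and $v=-w$, applying (13) to difference quotients in $\xi$ shows that $\nabla_\xi N_iv\in L^2(I_i\times D)$, with
$$\|\nabla_\xi N_iv\|^2_{L^2(I_i\times D)}\le C\|\nabla_\xi v\|^2_{L^2(I_i\times D)}+\frac Cj\sum_{l\in\{i-1,i\}}\|\nabla_\xi v(c_l,\cdot)\|^2_{L^2(D)}.$$
Thus $z^k\in H$. Summing over $i$ and using (15) and (16), we find
$$\limsup_{k\to\infty}\|\nabla z^k\|_{L^2(Q)}\le C\|\nabla w\|_{L^2(Q)},$$
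where $C$ does not depend on $j$. The one-dimensional Poincaré inequality on each interval and (16) give
$$\limsup_{k\to\infty}\|z^k-w\|_{L^2(Q)}\le\frac Cj\|\nabla w\|_{L^2(Q)}.$$
Put $z_j:=z^{k_j}$ with $k_j$ sufficiently large. Then $\{z_j\}$ is bounded in $H$ and converges to $w$ in $L^2(Q)$, so it converges weakly in $H$. □

**Theorem 4.3** *Let Assumption 1.1 hold and let $(f,\gamma)$ be regular. Then $\mathcal R_0$ is dense in $\mathcal K$.*

**Proof.** *Step 1: flow boxes.* Extend $b$ to a bounded Lipschitz field on $\mathbb R^n$, with flow $X_r$. Let $x_0\in\overline O$. By (7), $b(x_0)\ne0$. If $x_0\in\partial\Omega$, then $\nabla y(x_0)$ is normal to $\partial\Omega$, so $b(x_0)$ is transversal to $\partial\Omega$.

Let $\pi$ parametrize a smooth hypersurface through $x_0=\pi(0)$ which is transversal to $b(x_0)$. In the boundary case we take a piece of $\partial\Omega$. Near the origin, the map $(r,\xi)\mapsto X_r(\pi(\xi))$ differs from an invertible affine map by a map with arbitrarily small Lipschitz constant. It is therefore bi-Lipschitz onto a neighborhood of $x_0$. For a small ball $D$ around $0$ and small $\varepsilon\ne0$, define
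$$\Psi(r,\xi):=\begin{cases}X_{\varepsilon(r-1/2)}(\pi(\xi)),&x_0\in\Omega,\\X_{\varepsilon r}(\pi(\xi)),&x_0\in\partial\Omega.\end{cases}$$
In the second case we choose the sign of $\varepsilon$ so that $\varepsilon b$ points into $\Omega$. In both cases $\partial_r\Psi=\varepsilon\,b\circ\Psi$, and $\Psi(Q)=B\cap\Omega$ for an open neighborhood $B$ of $x_0$.

Cover $\overline O$ by finitely many such sets $B_i$, with associated $\Psi_i$, $\varepsilon_i$, and spaces $H_i$. Choose nonnegative $\phi_i,\chi_i\in C_c^\infty(B_i)$ with $\sum_i\phi_i=1$ on $\overline O$ and $\chi_i=1$ on $\operatorname{supp}\phi_i$.

*Step 2: transfer operators.* For $v\in V$ define
$$\mathcal I_iv(r,\xi):=\int_0^r(\phi_i\,b\cdot\nabla v)(\Psi_i(\tau,\xi))\,d\tau.$$
Integration by parts gives
$$\mathcal I_iv=\varepsilon_i^{-1}(\phi_iv)\circ\Psi_i-\int_0^r(v\,b\cdot\nabla\phi_i)\circ\Psi_i\,d\tau.$$
Since $b\cdot\nabla\phi_i$ is Lipschitz, $\mathcal I_i:V\to H_i$ is a bounded linear operator.

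For $Z\in H_i$ put $\hat Z:=Z\circ\Psi_i^{-1}$ and
$$\mathcal J_iZ:=\varepsilon_i\big(\chi_i\hat Z-W(\hat Z\,b\cdot\nabla\chi_i)\big),$$
where the products are extended by zero outside $B_i$. In the boundary case, $Z(0,\cdot)=0$ ensures that $\chi_i\hat Z$ vanishes on $\partial\Omega$. By Lemma 2.4, $\mathcal J_i:H_i\to V$ is bounded and linear, and
$$b\cdot\nabla\mathcal J_iZ=\chi_i\,(\partial_rZ)\circ\Psi_i^{-1}\quad\text{on }O.\tag{17}$$

*Step 3: approximation.* Let $w\in\mathcal K$, and take $v_k\in\mathcal R$ with $v_k\to w$. Apply Lemma 4.2 to $\mathcal I_iv_k\to\mathcal I_iw$. This gives functions $Z_{ij}\rightharpoonup\mathcal I_iw$ and indices $k_{ij}$. Then
$$z_j:=w+\sum_i\mathcal J_i(Z_{ij}-\mathcal I_iw)\rightharpoonup w\quad\text{in }V.$$
By (17) and $\sum_i\chi_i\phi_i=1$, we have $b\cdot\nabla z_j=\sum_i\chi_i(\partial_rZ_{ij})\circ\Psi_i^{-1}$ on $O$. Hence (14) yields
$$-(b\cdot\nabla w)^-\le b\cdot\nabla z_j\le\sum_i\phi_i\,(b\cdot\nabla v_{k_{ij}})^+\quad\text{on }O.$$
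The upper bound, together with $\sigma\ge\sigma_0$ outside $O$, shows $z_j\in\mathcal R$. On $\{\lambda>0\}\subseteq\{\sigma=0\}$ both bounds vanish. Thus $z_j\in\mathcal R_0$. Since $\mathcal R_0$ is convex, its weak and strong closures coincide, and the assertion follows. □

The following example shows why this construction has to work with discontinuous functions.

**Example 4.4** Let $n=3$, $s(p)=\frac12|p|^2$, and $\Omega=B_4$, with balls centered at the origin. Write $x=(x_1,\xi)$. Let $E\subset[0,1]\times\{0\}\subset\mathbb R^2$ be the middle-third Cantor set, and put $\rho(\xi):=\operatorname{dist}(\xi,E)$. Choose

- $y\in C_c^\infty(\Omega)$ with $y=x_1$ on $B_3$;
- a smooth $\sigma\ge0$ which vanishes exactly on $\overline{B_2}$;
- a smooth $\lambda\ge0$ which is positive exactly on $A:=\{x\in B_2\mid|x_1|>\rho(\xi)\}$.

The data $\gamma:=s(\nabla y)+\sigma$ and $f:=-\Delta y-\partial_1\lambda$ are smooth and regular. Since (9) holds, $y$ solves (2) with multiplier $\lambda$.

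Take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $B_3$, and put
$$z:=-\chi\max\{-1,\min\{1,x_1/\rho(\xi)\}\}.$$
This function is bounded and locally Lipschitz off $\{0\}\times E$. The box dimension of $E$ is less than one, so $1/\rho$ is locally integrable in $\mathbb R^2$, and hence $z\in V$. We have $\partial_1z\le0$ on $B_3$ and $\partial_1z=0$ on $A$. Thus $z\in\mathcal R_0$.

For $v\in V$ let $\bar v(\xi):=\int_{-1}^1\operatorname{sign}(x_1)v(x_1,\xi)\,dx_1$ for $|\xi|<2$. The Cantor measure $\nu$ has finite logarithmic energy and therefore acts continuously on $H^1$ of this disc. So $\ell(v):=\langle\nu,\bar v\rangle$ is continuous on $V$.

A continuous $v\in\mathcal K$ satisfies $\partial_1v=0$ on $A$. It is therefore constant on $(-1,1)\times\{\xi\}$ for each $\xi\in E$, and $\ell(v)=0$. In contrast, $\bar z=\rho-2$ near $E$, so $\ell(z)=-2$. Hence the continuous elements of $\mathcal K$ are not dense in $\mathcal K$. ◇

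## 5 Differentiability Properties of the Solution Map

Consider the bounded bilinear form
$$a(v,w):=\int\nabla v^T\big(I+\lambda\nabla^2s(\nabla y)\big)\nabla w,$$
which satisfies $a(v,v)\ge\|v\|^2$. For $(\dot f,\dot\gamma)\in V^*\times H^1(\Omega)$, let $\dot y(\dot f,\dot\gamma)$ be the unique solution of
$$\min_w\ q(w):=\tfrac12a(w,w)-\langle\dot f,w\rangle\quad\text{s.t.}\quad w\in W\dot\gamma+\mathcal K.\tag{18}$$
Here $W\dot\gamma$ may be replaced by any $w_0\in V$ with $b\cdot\nabla w_0=\dot\gamma$ on $O$, because $\pm(w_0-W\dot\gamma)\in\mathcal R_0$. If $P$ is the $a$-orthogonal projection onto $\mathcal K$ and $\mathcal A:V\to V^*$ is the operator of $a$, then
$$\dot y(\dot f,\dot\gamma)=W\dot\gamma+P(\mathcal A^{-1}\dot f-W\dot\gamma).\tag{19}$$
In particular, $\dot y$ is Lipschitz on $V^*\times H^1(\Omega)$ and nonexpansive in $\dot f$.

We first treat perturbations which remain regular.

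**Proposition 5.1** *Let $t_k\searrow0$ and $(f_k,\gamma_k)=(f+t_k\dot f_k,\gamma+t_k\dot\gamma_k)\in\mathcal D_L$, where $(\dot f_k,\dot\gamma_k)\to(\dot f,\dot\gamma)$ in $V^*\times H^1(\Omega)$. Then*
$$e_k:=\frac{y(f_k,\gamma_k)-y}{t_k}\to\dot y:=\dot y(\dot f,\dot\gamma)\quad\text{in }V,$$
*and*
$$m(f_k,\gamma_k)=m(f,\gamma)-\langle f_k-f,y\rangle-\int\lambda(\gamma_k-\gamma)+t_k^2q(\dot y)+o(t_k^2).\tag{20}$$

**Proof.** Let $\lambda_k,\sigma_k,r_k,q_k$ be the quantities of Section 3 for the $k$-th perturbation. By Propositions 2.5 and 3.2(a), the sequence $\{e_k\}$ is bounded, $\int\lambda\sigma_k=O(t_k^2)$, and $\lambda_k\to\lambda$ weakly-$*$ in $L^\infty$. By Proposition 2.3 and compactness, $t_k\nabla e_k\to0$ uniformly. Continuity of $\nabla^2s$ then gives
$$q_k(e_k)=q(e_k)+o(1).\tag{21}$$

*Lower estimate.* The definitions imply
$$b\cdot\nabla e_k-\dot\gamma_k=\frac{\sigma-\sigma_k}{t_k}-t_kr_k(\nabla e_k).$$
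Together with (8), this shows $e_k-W\dot\gamma_k\in\mathcal R$ and
$$\int\lambda\,|b\cdot\nabla(e_k-W\dot\gamma_k)|=O(t_k).$$
Every weak accumulation point of $\{e_k\}$ is therefore feasible for (18). As $q$ is weakly lower semicontinuous,
$$\liminf_{k\to\infty}q(e_k)\ge q(\dot y).\tag{22}$$

*Upper estimate.* Fix $z\in\mathcal R_0$ with an associated $\eta\in L^2(\Omega)$. The functions $w_k:=W\dot\gamma_k+z$ converge strongly to $w:=W\dot\gamma+z$. By Vitali's theorem,
$$r_k(\nabla w_k)\to\tfrac12\nabla w^T\nabla^2s(\nabla y)\nabla w\quad\text{in }L^1(\Omega).$$
The functions $\sigma(\eta+\Pi\dot\gamma_k)^2$ converge in $L^1(\Omega)$ as well. Since $\lambda_k-\lambda\to0$ weakly-$*$, the last integral in (11) tends to zero. Using (21), we obtain
$$\limsup_{k\to\infty}\Big(q(e_k)+\tfrac12\|e_k-w\|^2+\frac1{t_k^2}\int\lambda\sigma_k\Big)\le q(w).\tag{23}$$

By Theorem 4.3 and the boundedness of $\{e_k\}$, (23) extends to all $w\in W\dot\gamma+\mathcal K$. Take $w=\dot y$ and compare with (22). This gives $e_k\to\dot y$ and $\int\lambda\sigma_k=o(t_k^2)$. Now (20) follows from (10) and (21). □

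We come to the main result. The tangent cone to $K(\gamma)$ at $y$ is $\mathcal T:=\operatorname{cl}\bigcup_{\tau>0}\tau(K(\gamma)-y)$, with the closure taken in $V$.

**Theorem 5.2** *Let Assumption 1.1 hold, let $f\in W^{1,\infty}(\Omega)$, and let $\gamma\in W^{2,\infty}(\Omega)$ be positive on $\overline\Omega$. Then the solution map of (2) is Hadamard directionally differentiable at $(f,\gamma)$ from $V^*\times C^1(\overline\Omega)$ to $V$. That is,*
$$\frac{y(f+t_k\dot f_k,\gamma+t_k\dot\gamma_k)-y(f,\gamma)}{t_k}\to\dot y(\dot f,\dot\gamma)\quad\text{strongly in }V$$
*whenever $t_k\searrow0$ and $(\dot f_k,\dot\gamma_k)\to(\dot f,\dot\gamma)$ in $V^*\times C^1(\overline\Omega)$. The derivative is the solution of (18), and $\mathcal K$ is the critical cone:*
$$\mathcal K=\{z\in\mathcal T\mid\langle f+\Delta y,z\rangle=0\}.\tag{24}$$
*The solution map is Gâteaux differentiable at $(f,\gamma)$ if and only if $\mathcal K$ is a subspace.*

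**Proof.** Choose $L$ with $(f,\gamma)\in\mathcal D_L$. Given $\varepsilon>0$, take $\varphi,h\in C^\infty(\overline\Omega)$ with $\|\dot f-\varphi\|_*+\|\dot\gamma-h\|_{C^1}<\varepsilon$. For large $k$, the pair $(f+t_k\varphi,\gamma+t_kh)$ belongs to $\mathcal D_{2L}$. We apply Proposition 3.2(b) at this pair and use (3). For large $k$, this gives
$$\big\|y(f+t_k\dot f_k,\gamma+t_k\dot\gamma_k)-y(f+t_k\varphi,\gamma+t_kh)\big\|\le C\varepsilon t_k,$$
with $C$ independent of $\varphi$ and $h$. By Proposition 5.1,
$$y(f+t_k\varphi,\gamma+t_kh)=y+t_k\dot y(\varphi,h)+o(t_k).$$
Since $\dot y$ is continuous and $\varepsilon$ is arbitrary, the asserted convergence follows.

Convexity of $s$ gives $K(\gamma)-y\subseteq\mathcal R$, so $\mathcal T\subseteq\operatorname{cl}\mathcal R$. Each $z\in\operatorname{cl}\mathcal R$ satisfies $\lambda\,b\cdot\nabla z\le0$. By (9), this product vanishes if and only if $\langle\mu,z\rangle=0$. To prove (24), it thus remains to show $\mathcal K\subseteq\mathcal T$. For $z\in\mathcal K$ we have $z=\dot y(\mathcal Az,0)$. By the first part, $z$ is the limit of $(y(f+t\mathcal Az,\gamma)-y)/t$, and hence $z\in\mathcal T$.

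The last assertion follows from (19), since the projection onto a closed convex cone is linear exactly when the cone is a subspace. □

## 6 Application to Quasi-Variational Inequalities

We return to (1), under the following assumption.

**Assumption 6.1** *(a) $\|f\|_{W^{1,\infty}}<L$, and $U\subset V$ is an open ball around $0$ of radius greater than $\|f\|_*$.*

*(b) $\Gamma:U\to H^1(\Omega)$ is twice continuously Fréchet differentiable, and $(f,\Gamma(u))\in\mathcal D_L$ for all $u\in U$.*

For sufficiently large $L$, this covers, e.g.,
$$\Gamma(u)(x)=\varphi\Big(x,\int k(x,x')u(x')\,dx'\Big)$$
with a smooth kernel $k$ on $\overline\Omega\times\overline\Omega$ and a smooth positive function $\varphi$ on $\overline\Omega\times\mathbb R$.

The regularized gap function with parameter $\alpha=1$ is
$$g(u):=-\min_{v\in S(u)}\Big[\langle F(u),v-u\rangle+\tfrac12\|v-u\|^2\Big]=J_f(u)-m(f,\Gamma(u)).\tag{25}$$
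It is nonnegative on $\{u\in U\mid u\in S(u)\}$, and its zeros in this set are the solutions of (1). In the next two theorems, $\lambda$, $a$, $W$, $\mathcal K$, and $\dot y$ refer to the data $(f,\Gamma(u))$.

**Theorem 6.2** *Let Assumptions 1.1 and 6.1 hold. Then $g$ is Fréchet differentiable on $U$, with the locally Lipschitz derivative*
$$g'(u)d=\langle F(u),d\rangle+\int\lambda\,\Gamma'(u)d.$$
*Moreover, for all $u\in U$ and $d\in V$,*
$$\lim_{t\searrow0,\ d'\to d}\frac{g(u+td')-g(u)-t\,g'(u)d'}{t^2/2}=\|d\|^2+\int\lambda\,\Gamma''(u)[d,d]-\min_{w\in W\Gamma'(u)d+\mathcal K}a(w,w).$$

**Proof.** By (10) and Proposition 3.2(a), pairs $(f,\gamma),(f,\tilde\gamma)\in\mathcal D_L$ satisfy
$$\Big|m(f,\tilde\gamma)-m(f,\gamma)+\int\lambda(\tilde\gamma-\gamma)\Big|\le C\|\tilde\gamma-\gamma\|_{H^1}^2.$$
With (25), this proves differentiability and the formula for $g'$. By Proposition 3.2(a), the multiplier is a locally Lipschitz function of $u$ with values in $(H^1)^*$. Hence $g'$ is locally Lipschitz.

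For the limit, let $t_k\searrow0$ and $d_k\to d$, and put
$$\gamma_k:=\Gamma(u+t_kd_k)=\Gamma(u)+t_k\Gamma'(u)d_k+\tfrac12t_k^2\,\Gamma''(u)[d,d]+o(t_k^2).$$
The assertion follows by inserting (20), with $f_k=f$, into (25). □

**Theorem 6.3** *Let Assumptions 1.1 and 6.1 hold, and suppose that $\kappa:=C_L\sup_{v\in U}\|\Gamma'(v)\|<1$, with $C_L$ from Proposition 3.2. Then (1) has exactly one solution $u\in U$. For every $\dot f\in V^*$, the equation*
$$\dot u=\dot y\big(\dot f,\Gamma'(u)\dot u\big)\tag{26}$$
*has a unique solution $\dot u\in V$. If $t_k\searrow0$, $\dot f_k\to\dot f$ in $V^*$, and $u_k\in U$ is any solution of (1) for the load $f+t_k\dot f_k$, then $(u_k-u)/t_k\to\dot u$ in $V$.*

**Proof.** Put $Y(\tilde f,v):=y(\tilde f,\Gamma(v))$. By Proposition 3.2(a), $Y(\tilde f,\cdot)$ has Lipschitz constant $\kappa$ whenever $\|\tilde f\|_{W^{1,\infty}}\le L$. By (3), $Y(f,\cdot)$ takes its values in the closed ball of radius $\|f\|_*$, which lies in $U$. Banach's fixed point theorem gives the unique solution $u$.

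For smooth $\varphi$ and $d\in V$, Proposition 5.1 yields
$$Y(f+t\varphi,u+td)=u+t\,\dot y(\varphi,\Gamma'(u)d)+o(t).\tag{27}$$
Hence $d\mapsto\dot y(\varphi,\Gamma'(u)d)$ has Lipschitz constant $\kappa$. By continuity, this holds for every $\varphi\in V^*$, so (26) is uniquely solvable. If $\dot u_\varphi$ denotes its solution with $\varphi$ in place of $\dot f$, then
$$\|\dot u-\dot u_\varphi\|\le\frac{\|\dot f-\varphi\|_*}{1-\kappa}.$$
For smooth $\varphi$ and large $k$, the identity $u_k=Y(f+t_k\dot f_k,u_k)$, (3), and (27) give
$$\|u_k-u-t_k\dot u_\varphi\|\le t_k\|\dot f_k-\varphi\|_*+\kappa\|u_k-u-t_k\dot u_\varphi\|+o(t_k).$$
Consequently,
$$\limsup_{k\to\infty}\Big\|\frac{u_k-u}{t_k}-\dot u\Big\|\le\frac{2\|\dot f-\varphi\|_*}{1-\kappa}.$$
Letting $\varphi\to\dot f$ in $V^*$ completes the proof. □

## 7 Final Remarks

For regular data, a single uniformly convex gradient constraint admits a sensitivity theory parallel to that of the obstacle problem, in every dimension. The derivative of the solution is a projection onto a translate of the critical cone, in a metric which contains the multiplier and the curvature of the constraint. Under Assumption 6.1, the kinks of the gap function found in [13] do not occur.

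The proofs use a Lipschitz characteristic field $b$. For this reason the load at the base point is assumed to be Lipschitz, although its perturbations may be arbitrary in $V^*$. For the same reason, Theorem 6.2 is restricted to $\alpha=1$: for other values, the load of the inner problem contains $\Delta u$. Assumption 6.1 requires a smoothing dependence on $u$, so it does not cover superposition operators. Rougher loads, other elliptic operators, and constraints on vector fields are not treated here.

## References

[1] A. Alphonse, M. Hintermüller, and C.N. Rautenberg: *Directional differentiability for elliptic quasi-variational inequalities of obstacle type.* Calculus of Variations and Partial Differential Equations 58, 2019, Article 39.

[2] J. Andersson, E. Lindgren, and H. Shahgholian: *Optimal regularity for the no-sign obstacle problem.* Communications on Pure and Applied Mathematics 66, 2013, pp. 245–262.

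[3] A. Azevedo and L. Santos: *Lagrange multipliers and transport densities.* Journal de Mathématiques Pures et Appliquées 108, 2017, pp. 592–611.

[4] H. Brezis: *Multiplicateur de Lagrange en torsion élasto-plastique.* Archive for Rational Mechanics and Analysis 49, 1972, pp. 32–40.

[5] H. Brezis and G. Stampacchia: *Sur la régularité de la solution d'inéquations elliptiques.* Bulletin de la Société Mathématique de France 96, 1968, pp. 153–180.

[6] L.A. Caffarelli and N.M. Rivière: *The Lipschitz character of the stress tensor, when twisting an elastic plastic bar.* Archive for Rational Mechanics and Analysis 69, 1979, pp. 31–36.

[7] C. Christof and G. Wachsmuth: *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators.* Applied Mathematics and Optimization 81, 2020, pp. 23–62.

[8] H. Dietrich: *Optimal control problems for certain quasivariational inequalities.* Optimization 49, 2001, pp. 67–93.

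[9] A. Figalli and H. Shahgholian: *A general class of free boundary problems for fully nonlinear elliptic equations.* Archive for Rational Mechanics and Analysis 213, 2014, pp. 269–286.

[10] M. Fukushima: *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems.* Mathematical Programming 53, 1992, pp. 99–110.

[11] D. Gilbarg and N.S. Trudinger: *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin, 2001.

[12] A. Haraux: *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities.* Journal of the Mathematical Society of Japan 29, 1977, pp. 615–631.

[13] N. Harms, C. Kanzow, and O. Stein: *Smoothness properties of a regularized gap function for quasi-variational inequalities.* Optimization Methods and Software 29, 2014, DOI:10.1080/10556788.2013.841694.

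[14] M. Hintermüller and C.N. Rautenberg: *A sequential minimization technique for elliptic quasi-variational inequalities with gradient constraints.* SIAM Journal on Optimization 22, 2012, pp. 1224–1257.

[15] M. Hintermüller and T. Surowiec: *First-order optimality conditions for elliptic mathematical programs with equilibrium constraints via variational analysis.* SIAM Journal on Optimization 21, 2011, pp. 1561–1593.

[16] R. Jensen: *Regularity for elastoplastic type variational inequalities.* Indiana University Mathematics Journal 32, 1983, pp. 407–423.

[17] Ju.P. Krasovskiĭ: *Isolation of singularities of the Green's function.* Mathematics of the USSR-Izvestiya 1, 1967, pp. 935–966.

[18] F. Mignot: *Contrôle dans les inéquations variationnelles elliptiques.* Journal of Functional Analysis 22, 1976, pp. 130–185.

[19] L. Natile and G. Savaré: *A Wasserstein approach to the one-dimensional sticky particle system.* SIAM Journal on Mathematical Analysis 41, 2009, pp. 1340–1365.

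[20] F. Nazarov, S. Treil, and A. Volberg: *Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces.* International Mathematics Research Notices, 1998, pp. 463–487.

[21] J.F. Rodrigues and L. Santos: *Variational and quasi-variational inequalities with gradient type constraints.* arXiv:1809.02059, 2018.

[22] M. Safdari: *Global optimal regularity for variational problems with nonsmooth non-strictly convex gradient constraints.* arXiv:1807.01590, 2018.

[23] E.M. Stein: *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton, 1970.

[24] G. Wachsmuth: *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control.* Calculus of Variations and Partial Differential Equations 59, 2020, Article 82.
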